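# Reweighting the Noise of Stochastic Gradient Descent: A Short Proof of Its Advantage in Escaping from Sharp Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Wu, Yu, Wu and Ma showed that, near the minima of a one hidden layer network, the noise of stochastic gradient descent (SGD) is aligned with the Hessian. As a result, it escapes ill-conditioned minima more efficiently than isotropic noise, by a power of the dimension. We give a short proof of this result. Each sample is weighted by the ratio of its residual at the minimum to its current residual. On the linear region of the minimum, this makes the mean gradient exactly zero, and expanding one square compares the noise covariance with the Hessian in all directions. One application of the Cauchy–Schwarz inequality extends the argument to population losses. The proof needs no Taylor expansion, Fisher matrix or lower bound on the curvature. Three small examples show which readings of the original statement are valid.

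## 1. Introduction

Networks trained by SGD with small batches tend to reach flatter minima than those trained with large batches (Keskar et al., 2017). Zhu et al. (2019) attributed this preference for flat minima to the shape of the noise. They measured the efficiency of escape by $\operatorname{Tr}(H\Sigma)$, where $H$ is the Hessian and $\Sigma$ is the noise covariance.

Their main result has two parts. Noise aligned with an ill-conditioned Hessian beats isotropic noise of the same magnitude (their Proposition 1). The noise of SGD is so aligned in one hidden layer networks with fixed output layer (their Propositions 2 and 3). Nearly all of the work is in the second part.

The relation between $\Sigma$ and $H$ has since been studied from several directions. Mori et al. (2022) derived an approximate proportionality after discarding the mean gradient. Wu et al. (2022) proved alignment for linear networks and random feature models, treating the second moment and the mean of the gradient separately. Wang and Wu (2023) bounded the uncentered second moment for Gaussian inputs. Zhang et al. (2026) argued that the relation can be superlinear in more general networks. These works concern other models or hypotheses, and the only proof of the result of Zhu et al. that we know is the original one.

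The difficulty in that proof is centering. The covariance is a second moment minus $\nabla L\nabla L^T$, and the proof shows that the subtracted term is small compared with the curvature. In this work we change the weights of the samples so that the term vanishes. Our contributions are as follows.

(1) We compare $\Sigma$ with $H$ by a single reweighting inequality, which replaces the original Propositions 2 and 3 in the argument.

(2) We deduce the main result for empirical and population losses, at local and global minima, and we recover the original alignment constant. For empirical losses, the comparison holds in every direction and on the whole linear region of the minimum.

(3) We show by examples that two qualifications of the original statement are necessary. The Hessian must exist at the minimum, as the original proof assumes, and the exponent of the dimension cannot exceed one.

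Comparing variances under a bounded change of weights is a classical device, familiar from the perturbation argument of Holley and Stroock (1987). Our contribution is the choice of weights. The formulas for the derivatives of the loss, the lower bound on the residual, and the short matrix computation of Section 3 are due to Zhu et al. (2019). We prove everything that we use.

## 2. Background

**The model.** Let $(x,y)$ follow an empirical or population distribution with $y\in\{0,1\}$. We take $\mathbb E\|x\|^2<\infty$, so that all expectations below are finite. The network is
$$f(x;\theta)=c_0+\sum_j c_j\,\sigma(\theta_j^Tx),\qquad \theta=(\theta_j)_j\in\mathbb R^D .$$
The $c_j$ are fixed, hidden biases are absorbed into $x$, and $\sigma$ is continuous and piecewise linear with finitely many pieces. For $0<\delta<1/2$, let $\phi(z)=\min\{\max\{z,\delta\},1-\delta\}$. The residual, the sample loss and the loss are
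$$r=\phi(f(x;\theta))-y,\qquad \ell=\tfrac12r^2,\qquad L(\theta)=\mathbb E\,\ell .$$
The output always lies in $[\delta,1-\delta]$. Hence
$$\delta\le |r|\le 1,\quad\text{and the sign of } r \text{ depends only on } y. \tag{1}$$

**Curvature and noise.** For each sample, $r$ is piecewise affine in $\theta$, with Lipschitz constant at most a fixed multiple of $\|x\|$. Call $\theta$ *regular* if, for almost every sample, $r$ is affine in some neighborhood of $\theta$. Equivalently, $\nabla^2\ell$ exists at $\theta$ for almost every sample. The kinks of each sample lie in finitely many hyperplanes, so almost every $\theta$ is regular by Fubini's theorem.

At a regular point, put $g=\nabla_\theta r$. Then $\nabla\ell=rg$ and $\nabla^2\ell=gg^T$, and dominated convergence gives $\nabla L=\mathbb E[rg]$. The Hessian and the gradient covariance are
$$H=\mathbb E\,\nabla^2\ell=\mathbb E[gg^T],\qquad \Sigma=\operatorname{Cov}(rg). \tag{2}$$
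These are the matrices used in the proofs of Zhu et al. (2019). For an empirical loss, $H=\nabla^2L$; Section 5.3 discusses the population case. The learning rate and batch size multiply $\Sigma$ by a scalar, which does not affect the alignment condition or the ratio below.

## 3. The advantage of aligned noise

Start the diffusion $d\theta_t=-\nabla L\,dt+\Sigma^{1/2}dW_t$, with constant $\Sigma$, at the minimum of a quadratic loss. The expected loss initially grows at rate $\frac12\operatorname{Tr}(H\Sigma)$. Isotropic noise of the same magnitude has covariance $\bar\Sigma=\frac{\operatorname{Tr}\Sigma}{D}I$. This motivates the ratio
$$R=\frac{\operatorname{Tr}(H\Sigma)}{\operatorname{Tr}(H\bar\Sigma)}=\frac{D\operatorname{Tr}(H\Sigma)}{\operatorname{Tr}H\,\operatorname{Tr}\Sigma}.$$

**Proposition 1** (The gain from alignment; Zhu et al., 2019). *Let $H$ and $\Sigma$ be any nonzero positive semidefinite $D\times D$ matrices. Let $\lambda=\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $H$, and let $u$ be a unit eigenvector for $\lambda$. Suppose that, for some $1\le k\le D$, $d>1/2$ and $a>0$,*
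$$\lambda_i\le\lambda D^{-d}\quad\text{for all } i>k, \tag{3}$$
$$u^T\Sigma u\ge a\lambda\,\frac{\operatorname{Tr}\Sigma}{\operatorname{Tr}H}. \tag{4}$$
*Then*
$$R\ \ge\ \frac{aD}{\big(k+(D-k)D^{-d}\big)^2}\ \ge\ \frac{a}{(k+1)^2}\,D^{\min\{2d-1,\,1\}}. \tag{5}$$

The original conclusion is written $R=\mathcal O(aD^{2d-1})$, but it is argued and used as a lower bound. Eq. (5) is that bound with explicit constants. Section 5.1 shows that the cap on the exponent is necessary. All proofs are in Appendix A.

## 4. The alignment of SGD noise with the curvature

It remains to establish Eq. (4) for the network. A star marks a quantity evaluated at $\theta^*$, and unstarred quantities are evaluated at $\theta$.

**The weights.** Let $\theta^*$ be a regular stationary point, so that $\mathbb E[r^*g^*]=0$. Give each sample the weight
$$w=\delta\,\frac{r^*}{r}.$$
By Eq. (1), $0<w\le1$. As long as no sample has crossed a kink, $g=g^*$, and therefore
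$$\mathbb E[w\,\nabla\ell]=\delta\,\mathbb E[r^*g^*]=0 .$$
Thus the current point $\theta$ is itself stationary for the reweighted data, and centering costs nothing. The next proposition also accounts for the samples that do cross a kink.

**Proposition 2** (The reweighting inequality). *Let $\theta$ and $\theta^*$ be regular, with $\nabla L(\theta^*)=0$. Put $p=\mathbb P(g\ne g^*)$ and $\Lambda=\max\{\lambda,\lambda^*\}$. Then*
$$\delta^3H-4\delta\sqrt p\,\Lambda\, I\ \preceq\ \Sigma\ \preceq\ H. \tag{6}$$

The two points need not be close. When they are close, $p$ is small, and the main result follows.

**Theorem 1** (The advantage of SGD noise). *Let $\theta^*$ be a regular local or global minimum of an empirical or population loss. There is a neighborhood of $\theta^*$ in which every regular $\theta$ with $H\ne0$ has the following properties.*

*(i) $\Sigma\ne0$, and the alignment condition (4) holds with $a=\delta^3/2$.*

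*(ii) If $H$ satisfies the ill-conditioning condition (3), then $R$ satisfies Eq. (5) with this $a$.*

We make two remarks. First, if $H=0$ then $\Sigma=0$, and the ratios in question are undefined. Second, the original statement asks only for some $a>0$, but its proof gives any $a<\delta^2/(\delta+\epsilon)^2$ at nearby points where all residuals have magnitude at most $\delta+\epsilon$. Rescaling our weights gives the same constant (Appendix A.4).

## 5. Examples

The following examples justify our formulation of the result. The proofs do not depend on them.

### 5.1 The range of the exponent

Take $H=\Sigma=e_1e_1^T$. Conditions (3) and (4) hold with $a=k=1$ and every $d$, and $R=D$. So a lower bound of order $aD^{2d-1}$ is false for $d>1$, and an upper bound of that order is false for $d<1$.

### 5.2 A minimum at a kink

The original proof uses $H(\theta^*)$, although its statement does not require this matrix to exist. That requirement cannot simply be dropped.

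Take $f=\operatorname{ReLU}(\theta^Tx)$ and two samples $x_\pm=(1,\pm\frac12)$, both with label $0$. The point $\theta^*=(\delta,0)$ is a global minimum and is not regular. At $\theta=(\delta+s,t)$, with $|t|<s$ and $s$ small, the residuals are $\delta+s\pm t/2$. Hence
$$H=\operatorname{diag}(1,\tfrac14),\qquad \Sigma_{11}=\frac{t^2}{4},\qquad \Sigma_{22}=\frac{(\delta+s)^2}{4}.$$
Thus $u^T\Sigma u/\operatorname{Tr}\Sigma\le t^2/\delta^2$, whereas $\lambda/\operatorname{Tr}H=4/5$. For every $a>0$, Eq. (4) fails on a nonempty open subset of every neighborhood of $\theta^*$.

### 5.3 A population loss

Take $x$ uniform on $[0,1]$, $y=0$ and $f=\operatorname{ReLU}(\theta x)$. For $\delta<\theta<1-\delta$,
$$H=\tfrac13\big(1-\delta^3/\theta^3\big),\qquad L'=\theta H,\qquad L''=H+\delta^3/\theta^3 .$$
As $\theta\downarrow\delta$, the Fisher matrix $F=\mathbb E[r^2g^2]\le H$ tends to $0$, while $L''\to1$. So the original comparison $F\succeq\delta^2H$ would be false with $\nabla^2L$ in place of $H$. For population losses we therefore use Eq. (2), as the original proof does, and make no claim about $\nabla^2L$.

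Here $\theta^*=\delta$ is a regular global minimum with $H(\theta^*)=0$, and $H>0$ just to its right. The original proof takes $H(\theta^*)\ne0$ for granted. Theorem 1 covers this minimum as well.

## 6. Discussions

**What has been simplified.** The original proof first compares the Fisher matrix with $H$. It then bounds $\lambda$ away from zero by continuity and expands $\nabla L$ with a Taylor remainder. Finally it carries the errors through a quotient of traces on the intersection of three sets. Here the alignment follows from expanding one square, Eq. (7). For an empirical loss, this requires no error estimate and no limit. For a population loss, the only error comes from the samples that cross a kink. The matrix step, Proposition 1, was already a short computation, and we claim no new idea for it.

**A stronger conclusion for empirical losses.** With $N$ samples, $p=0$ on the entire open linear region containing $\theta^*$. There Eq. (6) reads
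$$\delta^3H\preceq\Sigma\preceq H .$$
If $H\neq0$, taking traces and applying the Cauchy–Schwarz inequality to the nonzero eigenvalues gives
$$R\ \ge\ \delta^3D\,\frac{\operatorname{Tr}(H^2)}{(\operatorname{Tr}H)^2}\ \ge\ \frac{\delta^3D}{\operatorname{rank}H}\ \ge\ \frac{\delta^3D}{N}.$$
For fixed $N$ and $\delta$, the gain near such a minimum is therefore linear in $D$, without any hypothesis on the spectrum.

## 7. Conclusion

In the model of Zhu et al. (2019), residuals never change sign and stay away from zero. Ratios of residuals are therefore bounded positive weights, and these weights transfer stationarity from a minimum to the rest of its linear region. This observation gives the alignment of SGD noise with the curvature, and hence its advantage over isotropic noise.

## A. Proofs

### A.1 Proof of Proposition 1

This is the computation of Zhu et al. (2019), with a missing factor of $\lambda$ restored. Using in turn $H\succeq\lambda uu^T$, Eq. (4) and Eq. (3),
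$$R\ \ge\ \frac{D\lambda\,u^T\Sigma u}{\operatorname{Tr}H\operatorname{Tr}\Sigma}\ \ge\ aD\Big(\frac{\lambda}{\operatorname{Tr}H}\Big)^2\ \ge\ \frac{aD}{\big(k+(D-k)D^{-d}\big)^2}.$$
Finally, $k+(D-k)D^{-d}\le(k+1)\max\{1,D^{1-d}\}$. ∎

### A.2 Proof of Proposition 2

Fix a unit vector $v$, and put $h=v^Tg$ and $\mu=\mathbb E[rh]$. Then $v^THv=\mathbb E h^2$ and $v^T\Sigma v=\mathbb E(rh-\mu)^2$. The latter is at most $\mathbb E[r^2h^2]\le\mathbb Eh^2$, which proves the upper bound.

For the lower bound, insert the weight $w=\delta r^*/r\in(0,1]$, expand the square, and drop the nonnegative term $\mu^2\,\mathbb Ew$:
$$v^T\Sigma v\ \ge\ \mathbb E\big[w(rh-\mu)^2\big]\ \ge\ \delta\,\mathbb E[rr^*h^2]-2\delta\mu\,\mathbb E[r^*h]. \tag{7}$$
By Eq. (1), $rr^*\ge\delta^2$, so the first term is at least $\delta^3v^THv$.

Stationarity gives $\mathbb E[r^*h^*]=0$, so the second term vanishes if $p=0$. In general, $\mathbb Eh^2$ and $\mathbb E(h^*)^2$ are at most $\Lambda$, and $|r|,|r^*|\le1$. The Cauchy–Schwarz inequality then gives $|\mu|\le\sqrt\Lambda$ and
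$$\big|\mathbb E[r^*h]\big|=\big|\mathbb E\big[(r^*h-r^*h^*)\mathbf 1_{g\ne g^*}\big]\big|\le2\sqrt{p\Lambda}. \tag{8}$$
So the second term has magnitude at most $4\delta\sqrt p\,\Lambda$. ∎

### A.3 Proof of Theorem 1

A regular minimum is stationary, so Proposition 2 applies. Let $\theta\to\theta^*$ through regular points. For almost every sample, eventually $g=g^*$. By dominated convergence,
$$p\to0\qquad\text{and}\qquad \lambda\ \ge\ \mathbb E\big[(u^{*T}g^*)^2\,\mathbf 1_{g=g^*}\big]\to\lambda^* .$$
Hence $\sqrt p\le\delta^2/16$ and $\Lambda\le2\lambda$ near $\theta^*$. (If $\lambda^*=0$, then simply $\Lambda=\lambda$.) Eq. (6) now gives $u^T\Sigma u\ge\delta^3\lambda/2>0$ and $\operatorname{Tr}\Sigma\le\operatorname{Tr}H$. This proves (i), and Proposition 1 gives (ii). ∎

### A.4 Recovering the original constant

This refinement is not needed for Theorem 1. Fix $K>1$, and use the weight $w=\min\{r^*/(Kr),1\}$. The quantity $s=Kwr$ has the sign of $r$, and $|s|=\min\{|r^*|,K|r|\}$ lies in $[\delta,1]$.

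Eq. (7) then holds with $s$ in place of $r^*$ and $1/K$ in place of $\delta$. Let $B$ be the event that $g\ne g^*$ or $s\ne r^*$. Since $\mathbb E[sh]=\mathbb E[(sh-r^*h^*)\mathbf 1_B]$, the estimate in Eq. (8) gives
$$u^T\Sigma u\ \ge\ \frac{\delta^2\lambda-4\sqrt{\mathbb P(B)}\,\Lambda}{K}.$$
As $\theta\to\theta^*$, we have $r\to r^*$ for each sample, so $\mathbb P(B)\to0$. Also $\Lambda\le2\lambda$ near $\theta^*$, as before. At points where $|r|\le\delta+\epsilon$ for all samples, $\operatorname{Tr}\Sigma\le\mathbb E[r^2\|g\|^2]\le(\delta+\epsilon)^2\operatorname{Tr}H$. Taking $K$ close to $1$ and shrinking the neighborhood, Eq. (4) holds at these points with any prescribed $a<\delta^2/(\delta+\epsilon)^2$. ∎
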